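# A SHORT PROOF OF THE COMMUTATION PRINCIPLE ON EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez, Seeger, and Sossa proved that if a differentiable function plus a spectral function has a local extremum on a spectral set of a Euclidean Jordan algebra, then the extremal point operator commutes with the gradient of the differentiable part. We derive this from the spectral decomposition theorem by extracting one convergent subsequence. The proof needs no derivations, automorphisms, or trace inequalities, and it constructs a common Jordan frame for the two elements.

**Key words.** Euclidean Jordan algebra, ordered Jordan frame, operator commutation, spectral set, spectral function

**AMS subject classifications.** 15A18, 17C99, 49J53

## 1. Introduction.

Consider the space $\mathcal S_n$ of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. A subset of $\mathcal S_n$ is called spectral if membership in it depends only on the eigenvalues. Spectral functions are defined likewise. The prototype of the commutation principle is due to Iusem and Seeger [8, Lemma 4].

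LEMMA 1. *Let $\Omega\subseteq\mathcal S_n$ and $\Phi:\mathcal S_n\to\mathbb R$ be spectral, and let $A\in\mathcal S_n$. Every local extremum (minimum or maximum) $B$ of $\langle A,\cdot\rangle+\Phi$ on $\Omega$ satisfies $AB=BA$.*

Ramírez, Seeger, and Sossa [10, Theorem 2] extended this to all Euclidean Jordan algebras. Our purpose is to give a simpler proof of their theorem. The terminology is recalled in section 2.

THEOREM 2. *Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra, let $\Omega\subseteq\mathbb V$ and $\Phi:\mathbb V\to\mathbb R$ be spectral, and let $a\in\mathbb V$. If $b$ is a local extremum of*

$$x\in\Omega\mapsto\langle a,x\rangle+\Phi(x),$$

*then $a$ and $b$ have a common Jordan frame and operator commute, that is,*

$$a\circ(b\circ z)=b\circ(a\circ z)\quad\text{for all } z\in\mathbb V.$$

The original proof computes the tangent and normal spaces to the set of ordered Jordan frames. The simplest earlier proof known to us is that of Gowda and Jeong [6], whose method is developed further in [7, 9]. They differentiate along the curves $\exp(t[L_u,L_v])b$, where $L_u$ denotes multiplication by $u$. Their computation is short because it draws on three facts:

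- The bracket $[L_u,L_v]$ is a derivation, by the fully linearized Jordan identity [4, Proposition II.4.1].
- The exponential of a derivation is an automorphism.
- Automorphisms preserve eigenvalues.

Both proofs end with operator commutation. To obtain a common frame from it, one needs a fourth fact, the simultaneous diagonalization theorem [4, Lemma X.2.2].

The proof below uses none of these four facts. Its only outside ingredient from Jordan theory is the spectral decomposition theorem, without which Theorem 2 cannot be stated. The idea is to diagonalize $b+ta$ and then put back the eigenvalues of $b$. As $t\to0$ along a suitable sequence, the resulting point leaves $b$ with velocity equal to the off-diagonal part of $a$ in a frame of $b$. At an extremum this part has to vanish.

Several ingredients have precedents. Drusvyatskiy and Kempton [3] study subgradients of spectral functions on $\mathcal S_n$ by perturbing the base point in the direction of the subgradient. Bùi, Bùi, and Clason [2] use limits of frames to describe normal cones to spectral sets, in a setting that includes Euclidean Jordan algebras. Both works rest on the Theobald–von Neumann trace inequality, as does Gowda's commutation principle for global optimizers [5]. In place of that inequality we use the one-line identity (3) below. It is the classical first-order perturbation computation for eigenvalues; see [1, Theorem 36] for derivatives of eigenvalues in the Jordan setting. What we contribute is the observation that this computation already proves the principle.

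Section 2 fixes the notation and proves two elementary facts about frames. Section 3 contains the proof, which also covers the nonlinear version [10, Theorem 7]. Section 4 revisits two applications.

## 2. Preliminaries on Euclidean Jordan algebras.

A Euclidean Jordan algebra (EJA) is a finite dimensional real inner product space $\mathbb V$ with a commutative bilinear product $\circ$ and a unit $e$, such that

$$[L_x,L_{x^2}]=0\qquad\text{and}\qquad\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$$

for all $x,y,z\in\mathbb V$. Here $L_xy=x\circ y$, $x^2=x\circ x$, and $[S,T]=ST-TS$. Two elements $a,b$ operator commute if $[L_a,L_b]=0$. We do not assume that $\mathbb V$ is simple or that the inner product is the trace form.

An idempotent is an element $c$ with $c^2=c$. It is primitive if it is neither zero nor a sum of two nonzero idempotents. A Jordan frame is a family of primitive idempotents $c_i$ with sum $e$ and with $c_i\circ c_j=0$ for $i\ne j$. Let $r$ be the rank of $\mathbb V$. The spectral decomposition theorem [4, Theorem III.1.2] is the following.

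THEOREM 3. *Each $x\in\mathbb V$ can be written as $x=\sum_{i=1}^r\lambda_ic_i$, where $\{c_1,\dots,c_r\}$ is a Jordan frame and the $\lambda_i$ are real. These numbers, counted with multiplicity, depend only on $x$.*

Let $\lambda(x)\in\mathbb R^r$ list these eigenvalues in nonincreasing order. Spectral sets and spectral functions are those of the form $\Omega=\lambda^{-1}(Q)$ and $\Phi(x)=g(\lambda(x))$, with $Q\subseteq\mathbb R^r$ and $g:\mathbb R^r\to\mathbb R$ permutation invariant.

The members of a frame are orthogonal, since $\langle c_i,c_j\rangle=\langle c_i\circ c_j,e\rangle$. A decomposition $x=\sum_i\lambda_ic_i$ therefore gives

$$x\circ c_i=\lambda_ic_i\qquad\text{and}\qquad\lambda_i=\langle x,c_i\rangle/\|c_i\|^2.\tag{1}$$

Two elements have a common Jordan frame if they are linear combinations of the same frame. The next lemma is the easy half of [4, Lemma X.2.2].

LEMMA 4. *Elements with a common Jordan frame operator commute.*

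*Proof.* If $c,d$ are distinct members of the frame, then $(c-d)^2=c+d$. Hence $0=[L_{c-d},L_{c+d}]=2[L_c,L_d]$, and the claim follows by bilinearity. ∎

### 2.1. Compactness of the set of ordered Jordan frames.

Let $\mathcal O_{\mathbb V}\subseteq\mathbb V^r$ be the set of tuples $(c_1,\dots,c_r)$ that form a Jordan frame. The following fact is standard (cf. [2, Example 2.9]). We prove it so that nothing beyond Theorem 3 is assumed.

LEMMA 5. *The set $\mathcal O_{\mathbb V}$ is compact.*

*Proof.* It is bounded because $\sum_i\|c_i\|^2=\|e\|^2$. A limit $(c_1,\dots,c_r)$ of frames consists of idempotents with sum $e$ and zero pairwise products. They are nonzero, because every nonzero idempotent $c$ has $\|L_c\|\ge1$ and this inequality passes to the limit.

To see that they are primitive, let $\sum_j\lambda_jd_j$ be a spectral decomposition of $\sum_i i\,c_i$. Taking powers gives $\sum_ip(i)c_i=\sum_jp(\lambda_j)d_j$ for every polynomial $p$, so by interpolation $c_i=\sum_{j:\lambda_j=i}d_j$. These $r$ nonempty sums use disjoint subsets of $\{d_1,\dots,d_r\}$. Hence each has a single term. ∎

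## 3. Proof of the commutation principle.

Theorem 2 is the case $\mathcal E=\langle a,\cdot\rangle$ of the next statement.

THEOREM 6. *Let $\mathbb V$ be an EJA, let $\Omega\subseteq\mathbb V$ and $\Phi:\mathbb V\to\mathbb R$ be spectral, and let $\mathcal E:\mathbb V\to\mathbb R$ be Fréchet differentiable at $b$. If $b$ is a local extremum of $\mathcal E+\Phi$ on $\Omega$, then $b$ and $a:=\nabla\mathcal E(b)$ have a common Jordan frame. In particular, they operator commute.*

*Proof.* Changing the signs of $\mathcal E$ and $\Phi$ if necessary, assume that $b$ is a local maximum. For $t>0$, choose a spectral decomposition

$$b+ta=\sum_{i=1}^r\mu_i(t)\,c_i(t).\tag{2}$$

By Lemma 5, there is a sequence of values $t\downarrow0$ along which the frames $(c_i(t))$ converge to a frame $(c_i)$. All limits below are taken along this sequence. By (1), each $\mu_i(t)$ has a limit $\beta_i$, and (2) gives $b=\sum_i\beta_ic_i$.

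Evaluating both sides of $\langle(b+ta)\circ c_i(t),c_i\rangle=\langle c_i(t),(b+ta)\circ c_i\rangle$ with (1), we get

$$\big(\mu_i(t)-\beta_i\big)\,\langle c_i(t),c_i\rangle=t\,\langle c_i(t),a\circ c_i\rangle.\tag{3}$$

Hence $(\mu_i(t)-\beta_i)/t\to\alpha_i:=\langle a,c_i\rangle/\|c_i\|^2$. Put $x(t):=\sum_i\beta_ic_i(t)$. By (2),

$$\frac{x(t)-b}{t}=a-\sum_{i=1}^r\frac{\mu_i(t)-\beta_i}{t}\,c_i(t)\ \longrightarrow\ h:=a-\sum_{i=1}^r\alpha_ic_i .$$

The vector $h$ is orthogonal to every $c_i$, so $\langle a,h\rangle=\|h\|^2$.

Since $x(t)$ has the same eigenvalues as $b$, we have $x(t)\in\Omega$ and $\Phi(x(t))=\Phi(b)$. Local maximality now gives

$$0\ \ge\ \lim\frac{\mathcal E(x(t))-\mathcal E(b)}{t}=\langle a,h\rangle=\|h\|^2 .$$

Thus $a=\sum_i\alpha_ic_i$ and $b=\sum_i\beta_ic_i$. Operator commutation follows from Lemma 4. ∎

*Remark 7.* Gowda and Jeong [6] obtain operator commutation under the weaker assumption that $\Omega$ and $\Phi$ are invariant under automorphisms. Our proof extends to that case if one also quotes two structure theorems: $\mathbb V$ is an orthogonal direct sum of simple ideals [4, Proposition III.4.4], and the automorphisms of a simple EJA act transitively on its ordered Jordan frames [4, Theorem IV.2.5].

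Indeed, each primitive idempotent lies in a single simple ideal. For small $t$ we have $\langle c_i(t),c_i\rangle\ne0$, so $c_i(t)$ and $c_i$ lie in the same one. An automorphism built ideal by ideal then sends every $c_i$ to $c_i(t)$, and so sends $b$ to $x(t)$. This gives $x(t)\in\Omega$ and $\Phi(x(t))=\Phi(b)$, and the rest of the proof is unchanged. We claim no simplification for this extension, for which the method of [6] is the natural one.

## 4. Applications.

The two problems treated in [10, section 4] show the convenience of obtaining the frame directly. In both statements, $\mathbb V$ is an EJA and $\Omega\subseteq\mathbb V$ is a spectral set. The first concerns variational inequalities, and its reduction to Theorem 2 is that of [10, Proposition 8].

PROPOSITION 8. *Let $\Phi:\mathbb V\to\mathbb R$ be spectral and let $G:\mathbb V\to\mathbb V$ be any map. If $b\in\Omega$ satisfies*

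$$\langle G(b),u-b\rangle+\Phi(u)-\Phi(b)\ge0\quad\text{for all }u\in\Omega,$$

*then $b$ and $G(b)$ have a common Jordan frame.*

*Proof.* The inequality says that $b$ is a minimum in Theorem 2 with $a=G(b)$. ∎

The second is the key step in the formula for the distance to a spectral set [10, Proposition 10]. There it passes through the simultaneous diagonalization theorem, which is no longer needed.

PROPOSITION 9. *Let $a\in\mathbb V$. If $b$ is a local extremum of $x\in\Omega\mapsto\|x-a\|$, then $a$ and $b$ have a common Jordan frame.*

*Proof.* Theorem 6 with $\mathcal E(x)=\frac12\|x-a\|^2$ and $\Phi=0$ gives a frame whose span contains $b$ and $b-a$, and hence $a$. ∎
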